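# Simulating volatility modulated moving averages with Gaussian kernels: error bounds under optimal coupling

Claude

*Autonomous unpublished manuscript*

**Abstract.** A volatility modulated moving average on the plane can be simulated by two discrete convolutions on a grid of size $\triangle$. If the true and simulated fields share their driving noises, the mean squared error is at least of order $\triangle^2$. We study the error under the best coupling, uniformly over the infinite grid, for Gaussian kernels and a driftless subordinator basis with finite variance. For small $\triangle$, it is always at most $\exp(-c\triangle^{-1/2})$. Under a growth condition on the Lévy measure, we determine its logarithm up to constant factors. The orders are $\triangle^{-1/2}$, $\triangle^{-2/3}$ and $\triangle^{-1}/\log(1/\triangle)$ for compound Poisson, gamma and inverse Gaussian bases respectively. On a fixed window, our lower bound loses one logarithmic factor in the exponent.

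***Keywords:*** Lévy bases, lower bounds, moving averages, stochastic simulation, stochastic volatility, Wasserstein distance

## 1 Introduction

A simulation scheme for a stochastic integral is usually judged by driving the scheme and the integral with the same noise and computing the mean squared error (MSE). A user of the scheme, however, often needs only its output. It is then enough that the output lies close to *some* exact realisation of the model, and the same noise need not give the closest one.

In this paper, we determine what this freedom is worth for the two-tiered volatility modulated moving average (VMMA) of Nguyen and Veraart (2016):
$$
Y(x)=\int_{\mathbb R^2}g(x-\xi)\sigma(\xi)W(d\xi),\qquad \sigma^2(\xi)=\int_{\mathbb R^2}h(\xi-u)L(du). \tag{1}
$$
Here $g(x)=\frac{\lambda}{\pi}e^{-\lambda|x|^2}$ and $h(x)=\frac{\eta}{\pi}e^{-\eta|x|^2}$ with $\lambda,\eta>0$, while $W$ is white noise and $L$ is an independent subordinator basis. Let $\mathbb G=\triangle\mathbb Z^2$, and let $W_\xi$ and $L_\xi$ be the masses of the grid square centred at $\xi\in\mathbb G$. Up to a kernel truncation, their two-step discrete convolution algorithm returns
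$$
Z(x)=\sum_{\xi\in\mathbb G}g(x-\xi)\sigma_\triangle(\xi)W_\xi,\qquad \sigma^2_\triangle(\xi)=\sum_{u\in\mathbb G}h(\xi-u)L_u. \tag{2}
$$
Their analysis uses common noise and reports an MSE of order $\triangle^2$, for a variant in which $\sigma_\triangle$ is not frozen on the squares. We leave the algorithm unchanged and study
$$
\mathcal E(\triangle)=\inf\ \sup_{x\in\mathbb G}\ \mathbb E|Y(x)-Z(x)|^2, \tag{3}
$$
where the infimum is over all couplings of the two fields. This is the smallest MSE that any analysis of (2) can establish.

We bound $\mathcal E(\triangle)$ from above for every driftless subordinator basis with finite variance. Under a growth condition (Assumption 1), we prove a lower bound with the same exponent up to a constant factor. Three standard cases, all of which satisfy the condition, give the following orders.

| Basis $L$ | $\log(1/\mathcal E(\triangle))$ | Grid points per unit area needed for $\mathcal E\le e^{-s}$ |
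|---|---|---|
| compound Poisson | $\triangle^{-1/2}$ | $s^4$ |
| gamma | $\triangle^{-2/3}$ | $s^3$ |
| inverse Gaussian | $\triangle^{-1}/\log(1/\triangle)$ | $s^2\log^2 s$ |

With common noise, at least $ce^s$ points are needed. The gain does not in general come from a better coupling of the volatility. For a compound Poisson basis, we show that $\sigma^2$ and $\sigma_\triangle^2$ stay polynomially far apart under every coupling. It is the Gaussian noise that hides the grid.

The closest later work is that of Heinrich, Pakkanen and Veraart (2017). They find the exact asymptotic MSE, of polynomial order, of a hybrid scheme for VMMAs with singular kernels. Leonte and Veraart (2022) treat trawl processes and ambit fields, with polynomial error bounds for the grid method. These MSE analyses use common noise, as do the order barriers of Clark and Cameron (1980) and Neuenkirch and Shalaiko (2016).

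The idea of improving an order by changing the coupling is known for diffusions (Alfonsi, Jourdain and Kohatsu-Higa 2014; Davie 2014). Wasserstein bounds for Lévy laws on the line are given by Mariucci and Reiß (2018), and two-sided second-order bounds for their grid approximations by Autran (2026). For Gaussian fields, fast convergence in law follows from the accuracy of the trapezoidal rule (Trefethen and Weideman 2014; Barnett, Greengard and Rachh 2024). That argument handles the discretisation of $W$, but not that of $L$, which turns out to set the order. We know of no earlier superpolynomial upper bound for (2), and of no lower bound valid for all couplings.

**Outline.** Section 2 fixes the setting and collects the known tools that we use. Section 3 states the bounds and evaluates them in examples. The upper bound is derived in Section 4 and the lower bound in Section 5. Open questions follow in Section 6, and the longer proofs are in the Appendix.

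## 2 The setting and the simulation error

### 2.1 Subordinator bases

The following condition is in force throughout.

**Condition 1.** $L=\sum_i z_i\delta_{u_i}$, where the points $(z_i,u_i)$ form a Poisson process on $(0,\infty)\times\mathbb R^2$ with intensity $\nu(dz)\,du$. The measure $\nu$ is non-zero, and $a=\int z\,\nu(dz)$ and $b=\int z^2\nu(dz)$ are finite.

We write $\Phi(s)=\int(1-e^{-sz})\nu(dz)$, $\bar\nu(z)=\nu([z,\infty))$ and $K=1/\triangle$. The unit vectors of $\mathbb R^2$ are $e_1$ and $e_2$. Positive constants $c$ and $C$ depend only on $\lambda,\eta,\nu$ and may change from line to line. The grid size is always taken to be sufficiently small.

Algorithm (2) moves each jump of $L$ to the nearest grid point, and it is convenient to do this gradually. Let $\mu_0$ be Lebesgue measure, $\mu_1=\triangle^2\sum_{u\in\mathbb G}\delta_u$ and $\mu_t=(1-t)\mu_0+t\mu_1$. Define $L_t$ as in Condition 1, with $\mu_t(du)$ in place of $du$, and put $v_t=h*L_t$. Then $\mathbb E[v_t(\xi)^2]\le C$ for all $t$ and $\xi$.

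Given $L_t$ and a mesh $\varepsilon\le1$, let $X_t(\xi)\sim N(0,v_t(\xi))$ be independent over $\xi\in\varepsilon\mathbb Z^2$. Set
$$
Y_t(x)=\int g(x-\xi)\sqrt{v_t(\xi)}\,W(d\xi),\qquad Y_{t,\varepsilon}(x)=\varepsilon\sum_{\xi\in\varepsilon\mathbb Z^2}g(x-\xi)X_t(\xi).
$$
In law, $Y=Y_0$ and $Z=Y_{1,\triangle}$.

### 2.2 Errors on finite windows

**Definition 1 (Window distance).** Let $\Lambda_M=\mathbb G\cap[-M,M]^2$. For fields $U$ and $\tilde U$, we denote by $d_M(U,\tilde U)^2$ the infimum over couplings of $|\Lambda_M|^{-1}\sum_{x\in\Lambda_M}\mathbb E|U(x)-\tilde U(x)|^2$.

This is a Wasserstein distance, so it obeys the triangle inequality. Its link with (3) is familiar from the $\bar\rho$-distance of Gray, Neuhoff and Shields (1975).

**Lemma 1.** $\sup_M d_M(Y,Z)^2\le\mathcal E(\triangle)\le\liminf_{M\to\infty}d_M(Y,Z)^2$.

*Proof.* The first inequality is immediate. For the second, extend an optimal coupling on $\Lambda_M$ to $\mathbb G$ through conditional laws. Shift both fields by the same independent uniform point of $\Lambda_M$. By stationarity, this is again a coupling, and its MSE at any fixed $x$ is at most $d_M(Y,Z)^2+o(1)$. The couplings are tight because their marginals are fixed. Take a weak limit along a suitable subsequence and apply Fatou's lemma. ∎

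### 2.3 Summary of the tools

**(a)** For fixed $\alpha>0$, Poisson summation gives
$$
\Big|\varepsilon^2\sum_{\xi\in\varepsilon\mathbb Z^2}e^{-\alpha|\xi-w|^2}-\frac\pi\alpha\Big|\le Ce^{-c/\varepsilon^2},\qquad w\in\mathbb R^2,\ \varepsilon\le1. \tag{4}
$$

**(b)** Convolving the indicator of an interval with $m$ uniform densities of width $c/m$ gives a *cutoff of order $m$* (Hörmander 1990, Section 1.3). This is a function $0\le\chi\le1$ with
$$
\|\chi^{(j)}\|_\infty\le(Cm)^j,\qquad 0\le j\le m. \tag{5}
$$
It can be made equal to one on a given compact interval and supported in a given neighbourhood of that interval.

**(c)** Positive semidefinite matrices satisfy $\|A^{1/2}-B^{1/2}\|_{\rm HS}^2\le\|A-B\|_{\rm tr}$ (Powers and Størmer 1970).

**(d)** Let $\Pi_0,\Pi_1$ be finite measures, and let $\mathcal N_t$ be a Poisson process with intensity $(1-t)\Pi_0+t\Pi_1$. For bounded measurable $F$, a formula of Molchanov and Zuyev (2000) states that
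$$
\frac d{dt}\mathbb EF(\mathcal N_t)=\int\mathbb E[F(\mathcal N_t+\delta_y)-F(\mathcal N_t)]\,(\Pi_1-\Pi_0)(dy).
$$
See also Last (2014, equation (1.3)).

**(e)** Let $H$ be bounded, with Fourier transform supported in the ball of radius $\tau$ about the origin. By Bernstein's inequality, its $j$th derivative in any unit direction is bounded by $\tau^j\|H\|_\infty$.

## 3 Orders of convergence

We first record that the order $\triangle^2$ cannot be improved with common noise. The argument is that of Clark and Cameron (1980), and is given in the Appendix.

**Proposition 1.** If $\widehat Y_\triangle$ is any function of $L$ and $(W_\xi)_{\xi\in\mathbb G}$, then
$$
\liminf_{\triangle\to0}\triangle^{-2}\,\mathbb E|Y(0)-\widehat Y_\triangle|^2\ge \frac{a\lambda^2}{12\pi}.
$$

Under optimal coupling, the order is governed by two functions of the Lévy measure.

**Definition 2 (Isolation cost and error exponent).** With $\log^+(1/0)=\infty$, put
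$$
I(r)=\inf_{z>0}\Big\{r\,\Phi(e^r/z)+\log^+\frac1{\bar\nu(z)}\Big\},\qquad T=T(\triangle)=\inf_{r\ge1}\Big\{\frac Kr+I(r)\Big\}. \tag{6}
$$

The function $I$ is finite and non-decreasing. Splitting at $z=e^r$ and using $\bar\nu(z)\le b/z^2$ gives $I(r)\ge\min\{r\Phi(1),2r-\log b\}$. Hence
$$
I(r)\ge cr\ \text{ for large }r,\qquad c\sqrt K\le T=o(K). \tag{7}
$$
In particular, powers of $K$ can be absorbed into factors $e^{-cT}$ and $e^{CT}$. We do this without comment.

**Theorem 1.** Under Condition 1, $\mathcal E(\triangle)\le e^{-cT}$. In particular, $\mathcal E(\triangle)\le\exp(-c\triangle^{-1/2})$.

**Assumption 1.** $I(r)=O(e^{\theta r})$ for some $\theta<1/2$.

**Theorem 2.** Under Condition 1 and Assumption 1,
$$
d_M(Y,Z)^2\ge\exp\big(-CT\log(e\sqrt T/M)\big),\qquad 1\le M\le\sqrt T. \tag{8}
$$
Consequently $e^{-CT}\le\mathcal E(\triangle)\le e^{-cT}$. On the fixed window $[-1,1]^2$, we have $e^{-CT\log T}\le d_1(Y,Z)^2\le e^{-cT}$.

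Assumption 1 holds in each of the following examples.

*Example 1.* If $\nu$ is finite, then $\Phi$ is bounded, so $I(r)\asymp r$ and $T\asymp\triangle^{-1/2}$. The choice $z=e^r$ gives the same orders whenever $\bar\nu(z)\ge z^{-p}$ for some $p$ and all large $z$. The universal bound in Theorem 1 is therefore sharp.

*Example 2.* For a gamma basis, $\Phi(s)\asymp\log s$ and $\log(1/\bar\nu(z))\asymp z$ at infinity. Taking $z=1$ gives $I(r)\le Cr^2$, and splitting at $z=e^{r/2}$ gives $I(r)\ge cr^2$. Thus $T\asymp\triangle^{-2/3}$.

*Example 3.* Let $\nu(dz)$ be proportional to $z^{-1-\alpha}e^{-z/\vartheta}dz$, with $0<\alpha<1$ and $\vartheta>0$. The inverse Gaussian basis used by Nguyen and Veraart has $\alpha=1/2$. At infinity, $\Phi(s)\asymp s^\alpha$ and $\log(1/\bar\nu(z))\asymp z$. Splitting at $z=e^{\theta r}$ with $\theta=\alpha/(1+\alpha)<1/2$ gives $ce^{\theta r}\le I(r)\le Cre^{\theta r}$. Thus $T\asymp\triangle^{-1}/\log(1/\triangle)$.

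*Example 4.* Let $\nu(dz)=z^{-1}\log^{p-1}(1/z)\,dz$ on $(0,1/2)$, with $p>0$. Then $\Phi(s)\asymp\log^ps$, so $I(r)\asymp r^{p+1}$ and $T\asymp\triangle^{-(p+1)/(p+2)}$. Together with Example 1, every exponent in $[1/2,1)$ occurs.

The volatility layer alone can behave quite differently.

**Proposition 2.** If $\nu$ is finite, every coupling satisfies $\sup_{x\in\mathbb G}\mathbb E|\sigma^2(x)-\sigma_\triangle^2(x)|\ge\triangle^{C}$.

*Remark 1.* Nguyen and Veraart truncate both kernels at a range of order $1/\triangle$. Since $(A-B)^2\le A^2-B^2$ for $A\ge B\ge0$, this changes $Z(x)$ in mean square by at most the loss in variance, which is $O(e^{-cK^2})$. Both theorems therefore also hold for the truncated algorithm.

*Remark 2.* The following heuristic explains (6) and is not used in the proofs. Values of $Y$ known to accuracy $e^{-T}$ carry about $T$ independent observations per unit area. With probability about $e^{-I(r)}$, one jump dominates the volatility on a disc of area $r$. The Fisher information about its location is then of order $Tr^2$, so a pattern of period $\triangle$ in the jump locations is damped by $\exp(-K^2/(Tr^2))$. The three exponents balance when $T\asymp K/r\asymp I(r)$.

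## 4 The upper bound

### 4.1 Discretising the Gaussian basis

**Lemma 2.** For all $M$, $t\in[0,1]$ and $\varepsilon\le1$, we have $d_M(Y_t,Y_{t,\varepsilon})^2\le CK^2e^{-c/\varepsilon^2}$.

*Proof.* Given $L_t$, both fields are centred Gaussian. Let $A$ and $B$ be their conditional covariance matrices on $\Lambda_M$. The function $\xi\mapsto g(x-\xi)g(y-\xi)h(\xi-u)$ is a positive multiple of a translate of $e^{-(2\lambda+\eta)|\xi|^2}$. Hence (4) gives $|A_{xy}-B_{xy}|\le Ce^{-c/\varepsilon^2}A_{xy}$.

Apply $A^{1/2}$ and $B^{1/2}$ to the same standard normal vector. By (c), the total conditional MSE is at most $\sum_{x,y}|A_{xy}-B_{xy}|$. It remains to use $\mathbb EA_{xy}\le Ce^{-\lambda|x-y|^2/2}$. ∎

### 4.2 Discretising the subordinator basis

Lemma 2 lets us replace both fields by sums over a mesh much coarser than $\triangle$. On that mesh, there are too few observations to reveal that the jumps have moved.

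**Lemma 3.** Let $\varepsilon=T^{-1/2}$. For every finite $J\subset\varepsilon\mathbb Z^2$, there is a coupling with
$$
\sum_{\xi\in J}\mathbb E\min\{1,|X_0(\xi)-X_1(\xi)|\}\le|J|e^{-cT}.
$$

The proof is in the Appendix.

*Proof of Theorem 1.* Take $J=\varepsilon\mathbb Z^2\cap[-2M,2M]^2$ in Lemma 3, and extend the coupling to $\varepsilon\mathbb Z^2$. Write $D_\xi=|X_0(\xi)-X_1(\xi)|$. We have $\mathbb ED_\xi^4\le C$ and $D_\xi^2\le\min\{1,D_\xi\}^{1/2}(1+D_\xi^2)$. The Cauchy–Schwarz inequality therefore gives $\sum_{\xi\in J}\mathbb ED_\xi^2\le C|J|e^{-cT}$. Since $\varepsilon^2\sum_\xi g(x-\xi)\le C$, it also gives
$$
\sum_{x\in\Lambda_M}\mathbb E|Y_{0,\varepsilon}(x)-Y_{1,\varepsilon}(x)|^2\le C\sum_\xi\mathbb ED_\xi^2\sum_{x\in\Lambda_M}g(x-\xi)\le CK^2|J|e^{-cT}+o(1)
$$
as $M\to\infty$, where the last term accounts for $\xi\notin J$. Thus $\limsup_Md_M(Y_{0,\varepsilon},Y_{1,\varepsilon})\le e^{-cT}$.

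Lemma 2 bounds the other three links in the chain $Y_0,\ Y_{0,\varepsilon},\ Y_{1,\varepsilon},\ Y_1,\ Y_{1,\triangle}$. The triangle inequality and Lemma 1 complete the proof. ∎

## 5 The lower bound

### 5.1 From laws to Lévy measures

We reduce the problem to the effect of a single jump by taking a logarithm in a convolution algebra. This idea comes from decompounding (Buchmann and Grübel 2003). Restricting to band-limited test functions lets us apply it to infinite Lévy measures, with no dependence on the dimension.

Let $\mathcal B_\tau$ consist of the functions $H(y)=\int e^{is\cdot y}\varpi(ds)$ on a Euclidean space, where $\varpi$ is a finite complex measure on $\{|s|\le\tau\}$. For a continuous function $\phi$, put
$$
\phi[H]=\int\phi\,d\varpi,\qquad \|\phi\|_\tau=\sup\{|\phi[H]|:H\in\mathcal B_\tau,\ \|H\|_\infty\le1\}. \tag{9}
$$

**Lemma 4.** Let $V$ and $V'$ have characteristic functions $e^{\Psi}$ and $e^{\Psi'}$, where $\Psi$ and $\Psi'$ are continuous and vanish at the origin. If $\|\Psi\|_\tau<\infty$, every coupling satisfies
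$$
\tau\,\mathbb E|V-V'|\ge\tfrac12e^{-\|\Psi\|_\tau}\min\{1,\|\Psi-\Psi'\|_\tau\}.
$$

*Proof.* Applying (9) to the translates of $H$ shows that $\sup_y|\int e^{is\cdot y}\phi\,d\varpi|\le\|\phi\|_\tau\|H\|_\infty$. Hence the norm is submultiplicative. It also dominates the supremum norm on the ball, and it is lower semicontinuous under uniform convergence.

Put $\phi=e^{\Psi'-\Psi}-1=e^{-\Psi}(e^{\Psi'}-e^\Psi)$. Since $e^\Psi[H]=\mathbb EH(V)$, tool (e) gives $\|\phi\|_\tau\le e^{\|\Psi\|_\tau}\tau\,\mathbb E|V-V'|$. This proves the claim if $\|\phi\|_\tau>1/2$.

Otherwise, the power series of $\log(1+\phi)$ converges uniformly on the ball. Its sum is continuous and vanishes at the origin, so it equals $\Psi'-\Psi$. Thus $\|\Psi'-\Psi\|_\tau\le2\|\phi\|_\tau$, and the claim follows again. ∎

### 5.2 A statistic which detects the grid

For $\zeta\in\mathbb C^2$, the dot product is taken to be bilinear, and $\zeta^2=\zeta\cdot\zeta$. Replacing $|x|^2$ by $\zeta^2$ extends $g$ and $h$ to $\mathbb C^2$. In this way, $Y_t$ becomes an entire function with values in $L^2(P)$, and
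$$
\|Y_t(\zeta)\|_{L^2(P)}\le Ce^{\lambda|\operatorname{Im}\zeta|^2}.
$$
For a field $U$, let $U'=U(\cdot-\triangle e_1/2)$ denote its shift by half a grid step. The fields $Y_0$ and $Y_0'$ have the same law. The next lemma, proved in the Appendix, separates $Y_1$ from $Y_1'$.

**Lemma 5.** Under Assumption 1, there is a linear statistic $V(U)$ with the following properties.

1. It is obtained by applying a matrix of norm at most $e^{CT}$ to at most $CT^2$ values $U(\zeta)$, all with $|\zeta|\le C\sqrt T$.
2. Every coupling satisfies $\mathbb E|V(Y_1)-V(Y_1')|\ge e^{-CT}$.

*Proof of Theorem 2.* Let $\mathcal W$ denote the Wasserstein distance of order one. Lemma 5 and the stationarity of $Y_0$ give
$$
e^{-CT}\le\mathcal W(V(Y_1),V(Y_0))+\mathcal W(V(Y_0'),V(Y_1')).
$$
We now recover the required complex values from $\Lambda_M$. Let $m=\lceil A'T\rceil$ for a large constant $A'$, on which the constants below do not depend. Let $x_j=j\triangle\lfloor MK/m\rfloor$ for $1\le j\le m$. Since $m\le K$, these points lie in $[0,M]$ and have spacing at least $M/(2m)$. Put $p(s)=\prod_j(s-x_j)$.

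By Hermite's formula, the tensor product interpolant of $U\in\{Y_0,Y_1\}$ at the points $(x_j,x_k)$ is
$$
\frac1{(2\pi i)^2}\oint\!\!\oint_{|w_1|=|w_2|=\sqrt m}U(w)\prod_{l=1}^2\frac{1-p(\zeta_l)/p(w_l)}{w_l-\zeta_l}\,dw .
$$
For $|\zeta|\le C\sqrt T$, Cauchy's formula shows that its $L^2(P)$ distance from $U(\zeta)$ is at most $Ce^{2\lambda m}(C\sqrt{T/m})^m$. This is at most $e^{-m}$ if $A'$ is large. At such points, the $j$th univariate Lagrange polynomial is bounded by
$$
\frac{(Cm\sqrt T/M)^{m-1}}{(j-1)!\,(m-j)!}\le(C\sqrt T/M)^m .
$$
Using an optimal coupling on $\Lambda_M$ and property 1, we obtain
$$
e^{-CT}\le e^{CT}\Big[e^{-m}+(C\sqrt T/M)^{2m}\,d_M(Y_0,Y_1)\Big].
$$
For large $A'$, the first term on the right is negligible. This gives (8) with $Y_1$ in place of $Z$. By Lemma 2, $d_M(Y_1,Z)\le e^{-cK^2}$, which is negligible too because $T\log T=o(K^2)$. The remaining claims follow from Lemma 1 and Theorem 1. ∎

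## 6 Conclusion and further work

We have shown that the discrete convolution algorithm for Model (1) is far more accurate than its common-noise error suggests. Under Assumption 1, the logarithm of its smallest possible MSE over the infinite grid has order $T$. This order reflects both the small and the large jumps of the volatility basis.

Several questions remain. Our constants are not explicit, so the results do not certify a particular grid size. On a fixed window, the bounds differ by a factor $\log T$ in the exponent. We also do not know whether Assumption 1 can be dropped. It fails, for example, for a truncated stable Lévy measure of index at least $1/2$. Finally, both proofs rely on the kernels being Gaussian, and Matérn kernels would need a different treatment.

## Appendix

### Proof of Proposition 1

The function $F=g\sigma$ is almost surely smooth. Given $L$ and $(W_\xi)$, the variance of $Y(0)$ is $\sum_Q\int_Q(F-\bar F_Q)^2$, where $\bar F_Q$ is the average of $F$ over the grid square $Q$. By Taylor expansion on compact sets and Fatou's lemma, the lower limit is at least $\frac1{12}\mathbb E\int|\nabla F|^2$. Now
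$$
|\nabla F|^2\ge\sigma^2|\nabla g|^2+g\,\nabla g\cdot\nabla\sigma^2 .
$$
The result follows from $\mathbb E\sigma^2=a$, $\mathbb E\nabla\sigma^2=0$ and $\int|\nabla g|^2=\lambda^2/\pi$. ∎

### Proof of Lemma 3

Put $r=2K/T$. By (6) and (7), $r\to\infty$ and $I(r)\ge T/2$.

*Step 1: small values of the volatility.* For large $s$, the set $\{u:h(\xi-u)\ge e^{-s}\}$ has $\mu_t$-measure at least $cs$. Hence, for all $z>0$,
$$
P\big(v_t(\xi)\le ze^{-2s}\big)\le e\,\mathbb E\exp\big(-e^{2s}v_t(\xi)/z\big)\le e\exp\big(-cs\,\Phi(e^s/z)\big). \tag{10}
$$
It follows that there is a fixed $q\in(0,1]$ such that
$$
\mathbb E[v_t(\xi)^{-2q}]\le C,\qquad \int(z^q+z^{2q})\,\nu(dz)<\infty. \tag{11}
$$
Indeed, if $\nu$ is infinite, then $\Phi$ is unbounded and $q=1$ works. If $\nu$ is finite, any small enough $q$ works.

*Step 2: complex variances.* By Kantorovich duality, it suffices to bound $\mathbb Ef(X_1)-\mathbb Ef(X_0)$ for bounded continuous $f:\mathbb R^J\to\mathbb R$ whose oscillation in each coordinate is at most one.

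For $\operatorname{Re}w>0$, let $p_w(x)=(2\pi w)^{-1/2}e^{-x^2/(2w)}$. Then $\int p_w=1$. If $|\arg w|\le\pi/4$, direct integration gives
$$
\|p_w\|_1=(\cos\arg w)^{-1/2}\le e^{(\arg w)^2/2},\qquad\|\partial_wp_w\|_1\le C/|w|.
$$
For such $w$ and for $v>0$, we thus have $\|p_w-p_v\|_1\le C\min\{1,|w-v|/v\}$.

The function $F(w)=\int f(x)\prod_{\xi\in J}p_{w_\xi}(x_\xi)\,dx$ is holomorphic. Change one factor of the product at a time, and use the oscillation bound together with $\int(p_w-p_v)=0$. If all $v_\xi>0$ and all $|\arg w_\xi|\le\pi/4$, this gives
$$
|F(w)-F(v)|\le C\exp\Big(\tfrac12\sum_{\xi\in J}(\arg w_\xi)^2\Big)\sum_{\xi\in J}\Big(\frac{|w_\xi-v_\xi|}{v_\xi}\Big)^q. \tag{12}
$$

*Step 3: reduction to a quadrature error.* Define the random function $\varphi_{t,z}(u)=F(v_t+zh(\cdot-u))-F(v_t)$, where functions are restricted to $J$. We claim that
$$
\mathbb Ef(X_1)-\mathbb Ef(X_0)=\int_0^1\!\!\int\mathbb E\Big[\int\varphi_{t,z}\,d(\mu_1-\mu_0)\Big]\nu(dz)\,dt. \tag{13}
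$$
For $\alpha>0$, the function $F(\cdot+\alpha\mathbf 1)$ is bounded and Lipschitz on $[0,\infty)^J$. Apply (d) to it, keeping only the jumps with $z>1/j$ and $|u|<j$. Let $j\to\infty$, using $a<\infty$. Then let $\alpha\to0$. By (11) and (12), the function $C\sum_\xi(zh(\xi-u)/v_t(\xi))^q$ is an integrable majorant for this last limit. This proves (13).

*Step 4: the quadrature error near one point.* Let $\rho=c_0/r$ and $m=\lfloor\rho K\rfloor=\lfloor c_0T/2\rfloor$, for a small constant $c_0$ to be chosen. From the indicator of $[-\frac12,\frac12]$, form a cutoff $\chi$ of order $m$ supported in $[-1,1]$. The functions $\chi_k(u)=\chi(u_1-k_1)\chi(u_2-k_2)$, for $k\in\mathbb Z^2$, sum to one. For fixed $t$ and $z$, define
$$
S_k=\sum_{\xi\in J}\Big(\frac{ze^{-\eta|\xi-k|^2/2}}{v_t(\xi)}\Big)^q,\qquad
A_k=\big\{v_t(\xi)\ge ze^{-2r-\eta|\xi-k|^2/4}\text{ for all }\xi\in J\big\}.
$$
Let $\zeta=u+iy$, with $u\in k+[-2,2]^2$ and $|y|\le\rho$. Then
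$$
h(\xi-\zeta)=h(\xi-u)\,e^{\eta|y|^2+2i\eta y\cdot(\xi-u)},\qquad |h(\xi-\zeta)|\le Ce^{-\eta|\xi-k|^2/2}.
$$
We bound the argument of $w_\xi=v_t(\xi)+zh(\xi-\zeta)$ on the event $A_k$.

- There are at most $Cr\varepsilon^{-2}=CrT$ sites with $\eta|\xi-k|^2\le32r$. At these, $|\arg w_\xi|\le|\arg h(\xi-\zeta)|\le C\rho\sqrt r$.
- At the other sites, $|\arg w_\xi|\le Cz|h(\xi-\zeta)|/v_t(\xi)\le Ce^{-2r-\eta|\xi-k|^2/8}$.

All the arguments are therefore at most $\pi/4$ in absolute value. Their squares sum to at most $C(c_0^2+e^{-4r})T\le Cc_0^2T$. By (12), $|\varphi_{t,z}(\zeta)|\le S_k^*:=CS_ke^{Cc_0^2T}$.

Cauchy's estimates, (5) and the Leibniz rule now bound the $m$th derivative of $\chi_k\varphi_{t,z}$ in either coordinate by $S_k^*(2m/\rho)^m$. Its Fourier transform at $2\pi Kl$, for $l\in\mathbb Z^2\setminus\{0\}$, is thus at most $4S_k^*(\pi|l|_\infty)^{-m}$. By Poisson summation, the quadrature error on $A_k$ is at most $CS_ke^{Cc_0^2T-m}$. We fix $c_0$ so that this exponent is at most $-cT$.

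Off $A_k$, we use (12) for real $u$ only. Altogether,
$$
\Big|\int\chi_k\varphi_{t,z}\,d(\mu_1-\mu_0)\Big|\le CS_k\big(e^{-cT}+\mathbf 1_{A_k^c}\big). \tag{14}
$$

*Step 5: summation.* By (11), $\sum_k\|S_k\|_{L^2(P)}\le C|J|z^q$. Consider the half-line $\mathcal S=\{z:r\Phi(e^r/z)<I(r)/2\}$.

For $z\notin\mathcal S$, we have $\Phi(e^r/z)\ge I(r)/(2r)\ge c$. Applying (10) with $s=r+\eta|\xi-k|^2/8$ and summing over $\xi$ gives
$$
P(A_k^c)\le C\varepsilon^{-2}e^{-cI(r)}\le e^{-cT}.
$$
For $z\in\mathcal S$, the definition of $I$ gives $\bar\nu(z)\le e^{-I(r)/2}$. Hence $\nu(\mathcal S)\le e^{-T/4}$, and $\int_{\mathcal S}z^q\nu(dz)\le Ce^{-T/8}$ by (11).

Combining (13), (14) and the Cauchy–Schwarz inequality, we conclude that
$$
|\mathbb Ef(X_1)-\mathbb Ef(X_0)|\le C|J|\int z^q\big(e^{-cT}+\mathbf 1_{\mathcal S}(z)\big)\nu(dz)\le|J|e^{-cT}.\qquad∎
$$

### Proof of Lemma 5

*Step 1: parameters.* After increasing $\theta$ within $(0,1/2)$, we may assume that $I(r)\le e^{\theta r}/r$ for large $r$. Take $r_0\ge1$ with $K/r_0+I(r_0)\le2T$, and put $r=\max\{r_0,\theta^{-1}\log K\}$. Then
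$$
K/r+I(r)\le4T,\qquad K^2\le e^{2\theta r},\qquad r\le CT. \tag{15}
$$
Take a near-minimiser in the definition of $I(r)$, and raise it if necessary to a fixed point at which $\bar\nu>0$. This gives $z_*\ge c$ with $r\Phi(e^r/z_*)\le CT$ and $\bar\nu(z_*)\ge e^{-CT}$.

The masses $\nu_k=\nu([2^kz_*,2^{k+1}z_*))$, for $k\ge0$, satisfy $\nu_k\le C4^{-k}$. Therefore $\bar\nu(z_*)\le C\max_k\sqrt{\nu_k}$, and some $z_0=2^kz_*$ satisfies
$$
z_0\ge c,\qquad r\Phi(e^r/z_0)\le CT,\qquad \nu([z_0,2z_0])\ge e^{-CT}. \tag{16}
$$
For a small constant $c_1$ and a large constant $A\ge1$, set
$$
R=\lfloor c_1\sqrt r\rfloor,\quad B=\lceil\sqrt{AT}\rceil,\quad n=B^2,\quad N=nR^2 .
$$
Until $A$ is fixed in Step 6, the constants do not depend on it, although the threshold for $\triangle$ may.

*Step 2: the statistic.* A unit jump at $u$ generates the field $G_u(\zeta)=\int g(\zeta-\xi)\sqrt{h(\xi-u)}\,W(d\xi)$. With $\beta=2\lambda\eta/(2\lambda+\eta)$, completing the square gives
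$$
\mathbb E[G_u(\zeta)G_u(\zeta')]=\frac{\lambda\beta}{2\pi^2}\exp\Big(-\frac\lambda2(\zeta-\zeta')^2-\beta\Big(\frac{\zeta+\zeta'}2-u\Big)^2\Big).
$$
Let $\gamma=\lambda-\beta/2>0$, and normalise values by
$$
U\langle\zeta\rangle=\pi\sqrt{\frac{2}{\lambda\beta}}\,\exp\Big(\frac{2\lambda+\beta}4\zeta^2-\frac\gamma2|\zeta|^2\Big)U(\zeta).
$$
Then $\overline{G_u\langle\zeta\rangle}=G_u\langle\bar\zeta\rangle$ and
$$
\mathbb E[G_u\langle\zeta\rangle G_u\langle\zeta'\rangle]=e^{\beta u\cdot(\zeta+\zeta')-\beta|u|^2}\,\Sigma(\zeta,\overline{\zeta'}),\qquad
\Sigma(\zeta,\zeta')=e^{\gamma\zeta\cdot\overline{\zeta'}-\gamma(|\zeta|^2+|\zeta'|^2)/2}. \tag{17}
$$
Here $\Sigma$ is the normalised Bargmann–Fock kernel, with $|\Sigma(\zeta,\zeta')|=e^{-\gamma|\zeta-\zeta'|^2/2}$. By (17), the process $G_u\langle\zeta\rangle$ has the same law as $e^{\beta u\cdot\zeta-\beta|u|^2/2}G_0\langle\zeta\rangle$.

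Fix $\ell$ with $\sum_{k\in\mathbb Z^4\setminus\{0\}}e^{-\gamma\ell^2|k|^2/2}\le1/4$. We use five blocks of points $w_j+\mathcal P_j$, with shapes
$$
\mathcal P_1=\mathcal P_2=\ell\{1,\dots,R\}^2+i\ell\{1,\dots,B\}^2,\qquad \mathcal P_3=\mathcal P_4=\mathcal P_5=i\ell\{1,\dots,B\}^2 .
$$
The offsets have $\operatorname{Im}w_j=2j\ell Be_1$ and
$$
\operatorname{Re}w_1=\operatorname{Re}w_3=Re_1,\qquad\operatorname{Re}w_2=\operatorname{Re}w_4=0,\qquad\operatorname{Re}w_5=Re_2 .
$$
The first two blocks will read the phase of a jump relative to the grid. The other three will check that the jump is near the origin and has size about $z_0$.

By the choice of $\ell$, the matrix $\Sigma_j=(\Sigma(\zeta,\zeta'))_{\zeta,\zeta'\in\mathcal P_j}$ has its eigenvalues in $[3/4,5/4]$. Define $V=(V_1,\dots,V_5)$ by
$$
V_j(U)=(z_0|\mathcal P_j|)^{-1/2}\,\Sigma_j^{-1/2}\Big(e^{-i\gamma\operatorname{Im}(\zeta\cdot\bar w_j)}\,U\langle w_j+\zeta\rangle\Big)_{\zeta\in\mathcal P_j}.
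$$
We regard $V$ as a real vector. For each fixed $A$, property 1 follows from (15) and (16).

*Step 3: the contribution of one jump.* For $U=G_0$, the phase factors make the Hermitian covariance of the bracketed vector equal to $\Sigma_j$. Hence $V_{z,u}:=V(\sqrt z\,G_u)$ has the law of the vector with blocks
$$
\sqrt{z/z_0}\;e^{\beta u\cdot w_j-\beta|u|^2/2}\,|\mathcal P_j|^{-1/2}D_j(u)\,\Xi_j,\qquad
D_j(u)=\Sigma_j^{-1/2}\operatorname{diag}(e^{\beta u\cdot\zeta})_{\zeta\in\mathcal P_j}\Sigma_j^{1/2}. \tag{18}
$$
Here $\Xi$ is centred Gaussian, its law does not depend on $(z,u)$, and each $\Xi_j$ has the identity as its Hermitian covariance.

Distinct blocks are at distance at least $\ell B$ from each other, and all blocks are at least this far from their conjugates. Let $\Xi^*$ be a standard complex Gaussian vector of the same size as $\Xi$. By (17), the real covariance matrices of $\Xi$ and $\Xi^*$ differ by at most $CNe^{-\gamma\ell^2n/2}$ in Hilbert–Schmidt norm. Since $N\le Cn^2$, Pinsker's inequality bounds their total variation distance by $Ce^{-cn}$. Let $V^*_{z,u}$ be given by (18) with $\Xi^*$ in place of $\Xi$.

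Both $\mathbb E|V_{z,u}|^2$ and $\mathbb E|V^*_{z,u}|^2$ are at most
$$
C(z/z_0)e^{CR|u|-\beta|u|^2}\le C(z/z_0)e^{CR^2-\beta|u|^2/2}.
$$
Since $2\theta<1$, (15) allows us to fix $c_1$ so that they are at most $K^{-2}x(z,u)$, where $x(z,u)=(z/z_0)e^{r-\beta|u|^2/2}$.

Let $\mu_1'$ be the shift of $\mu_1$ by $\triangle e_1/2$. For $\mu\in\{\mu_1,\mu_1'\}$, split the integral at $\beta|u|^2=4r$, and use (16) and $\Phi(s)\le as$. This gives
$$
\iint\min\{1,x\}\,d\nu\,d\mu\le2\int\Phi\big(e^{r-\beta|u|^2/2}/z_0\big)\mu(du)\le Cr\Phi(e^r/z_0)+C\le CT. \tag{19}
$$
Given $L_1$, the vector $V(Y_1)$ is centred Gaussian, and its covariance is the sum of those of the $V_{z_i,u_i}$. Its characteristic function is therefore $e^\Psi$, where
$$
\Psi[H]=\iint\big(\mathbb EH(V_{z,u})-H(0)\big)\,\nu(dz)\,\mu_1(du). \tag{20}
$$
The exponent $\Psi'$ of $V(Y_1')$ is given by the same formula with $\mu_1'$. Take $\tau=3K$. Since $V_{z,u}$ is centred, (e) bounds the integrand by $C\|H\|_\infty\min\{1,x\}$. Thus $\|\Psi\|_\tau\le CT$.

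*Step 4: a test function without cancellation.* Let $\psi$ be an even cutoff of order $n$ which equals one on $[1/2,3]$ and vanishes on $[0,1/4]\cup[4,\infty)$. Put
$$
H_0(y)=\Big(\frac{|y_1|}{|y_2|}\Big)^{i\kappa}\prod_{j=3}^5\psi(|y_j|),\qquad\kappa=\frac{2\pi K}{\beta R}.
$$
The blocks of $V^*_{z,u}$ are independent, and $D_1(u)\Xi_1^*$ and $D_2(u)\Xi_2^*$ have the same law. Writing $V_j^*$ for these blocks, we obtain from (18) that
$$
\mathbb EH_0(V^*_{z,u})=e^{2\pi iKu_1}Q(z,u),\qquad
Q(z,u)=\Big|\mathbb E|D_1(u)\Xi_1^*|^{i\kappa}\Big|^2\prod_{j=3}^5\mathbb E\psi(|V_j^*|)\ge0. \tag{21}
$$
The phase in (21) equals $+1$ on the support of $\mu_1$ and $-1$ on the support of $\mu_1'$.

Let $\Omega$ be the event that $|\Xi_j^*|/|\mathcal P_j|^{1/2}\in[3/4,5/4]$ for all $j$. Chi-squared tail bounds give $P(\Omega^c)\le Ce^{-cn}$. If $u=0$ and $z\in[z_0,2z_0]$, the three cutoffs equal one on $\Omega$. Moreover, $|\Xi_1^*|^2$ is gamma distributed with shape $N$. For these $z$,
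$$
Q(z,0)\ge\frac12\Big|\frac{\Gamma(N+i\kappa/2)}{\Gamma(N)}\Big|^2=\frac12\prod_{k\ge N}\Big(1+\frac{\kappa^2}{4k^2}\Big)^{-1}\ge\frac12e^{-\kappa^2/(2N)}\ge e^{-CT}. \tag{22}
$$
The last inequality uses $\kappa^2/N\le CK^2/(r^2n)\le CT$, which follows from (15) and $n\ge T$.

*Step 5: making the test function band-limited.* Put $s_j=\sqrt{z/z_0}\,e^{\beta u\cdot\operatorname{Re}w_j-\beta|u|^2/2}$. For $j\ge3$, the diagonal matrix in (18) is unitary, so $|V_j^*|/s_j\in[1/2,2]$ on $\Omega$.

Suppose that $\Omega$ occurs and that $\prod_{j\ge3}\psi(|V_j^*|)\ne0$. Then $s_3,s_4,s_5\in[1/8,8]$. Their ratios give $R|u|\le C$, so $D_1(u)$ and its inverse are bounded. Since $s_1=s_3$ and $s_2=s_4$, it follows that $|V_1^*|,|V_2^*|\in[1/C_0,C_0]$ for a constant $C_0$.

Let $\chi$ be an even cutoff of order $n$ which equals one on this interval and is supported in $1/(2C_0)\le|s|\le2C_0$. By (5), the $n$th derivatives of $\chi(s)|s|^{i\kappa}$ and of $\psi$ are bounded by $(C(\kappa+n))^n$. Their Fourier transforms at $\omega$ are thus bounded by $C(C(\kappa+n)/|\omega|)^n$, and $\kappa+n=o(K)$.

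Multiply these transforms by a smooth even function which equals one on $[-K/2,K/2]$ and is supported in $[-K,K]$. Inverting gives even Schwartz functions $f$ and $\psi_1$, uniformly within $e^{-n}$ of $\chi(s)|s|^{i\kappa}$ and $\psi$ respectively. Put $\tilde\psi=\psi_1-\psi_1(0)$ and
$$
H(y)=f(|y_1|)\,\overline{f(|y_2|)}\,\prod_{j=3}^5\tilde\psi(|y_j|).
$$
Up to an additive constant, each factor is a Schwartz function of its block. It extends to an entire function bounded by $Ce^{K|\operatorname{Im}y_j|}$, because $f$ and $\tilde\psi$ are even and $|\operatorname{Im}\sqrt{y\cdot y}|\le|\operatorname{Im}y|$. By the Paley–Wiener theorem, its spectrum lies in the ball of radius $K$. Thus $H\in\mathcal B_\tau$, with $\|H\|_\infty\le2$ and $H(0)=0$.

By the choice of $\chi$, we have $|H-H_0|(V^*_{z,u})\le Ce^{-n}$ on $\Omega$, for every $(z,u)$. Together with the total variation bound, this shows that $\mathbb EH(V_{z,u})$ and $\mathbb EH_0(V^*_{z,u})$ differ by at most $Ce^{-cn}$.

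We also need an integrable bound. By (e), $|\tilde\psi(s)|\le K^2s^2$, so $|H(y)|+|H_0(y)|\le CK^6|y|^6$. Centred Gaussian vectors satisfy $\mathbb E|V|^6\le15(\mathbb E|V|^2)^3$. Consequently,
$$
|\mathbb EH(V_{z,u})-\mathbb EH_0(V^*_{z,u})|\le C\min\{e^{-cn},x^3\}\le Ce^{-2cn/3}\min\{1,x\}. \tag{23}
$$

*Step 6: conclusion.* By (19), (20), (21) and (23),
$$
\operatorname{Re}\,(\Psi-\Psi')[H]\ge\iint Q\,d\nu\,d(\mu_1+\mu_1')-CTe^{-cn}.
$$
Since $Q\ge0$, we may keep only $u=0$ and $z\in[z_0,2z_0]$. By (16) and (22), the integral is at least $e^{-CT}$, with $C$ independent of $A$. As $n\ge AT$, we can fix $A$ so that the error term is less than half of this.

Hence $\|\Psi-\Psi'\|_\tau\ge e^{-CT}$, while $\|\Psi\|_\tau\le CT$. Lemma 4 gives property 2. ∎

### Proof of Proposition 2

Let $l=\triangle\lceil K\rceil$, so that $\pm le_1\in\mathbb G$ and $l\to1$. We apply Lemma 4 with $\tau=K^2$ to the vectors $(v_t(le_1),v_t(-le_1))$ for $t=0,1$. Their exponents are given by
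$$
\Psi_t[H]=\iint\big(H(y(z,u))-H(0)\big)\,\nu(dz)\,\mu_t(du),\qquad y(z,u)=z\big(h(le_1-u),\,h(le_1+u)\big).
$$
As $\nu$ is finite, $\iint\min\{1,\tau|y(z,u)|\}\,d\nu\,d\mu_t\le C\log K$. By (e), $\|\Psi_0\|_\tau\le C\log K$.

Fix a smooth $\psi\ge0$ with compact support in $(0,\infty)^2$, such that $q_l(u)=\int\psi(y(z,u))\,\nu(dz)$ has $q_1(0)>0$. This function is continuous in $(l,u)$ and bounded by $Ce^{-c|u|^2}$. Put
$$
H_0(y)=\psi(y)\,(y_1/y_2)^{i\pi K/(2\eta l)}.
$$
Since $\log(y_1/y_2)=4\eta lu_1$ at $y(z,u)$, we have $\int H_0(y(z,u))\,\nu(dz)=q_l(u)e^{2\pi iKu_1}$. The integral of this against $\mu_1$ tends to $\int q_1>0$. Its integral against $\mu_0$ tends to zero by the Riemann–Lebesgue lemma.

The function $H_0$ is $CK$-Lipschitz. Convolve it with a band-limited Schwartz mollifier at scale $1/\tau$, and subtract the value at the origin. This gives $H\in\mathcal B_\tau$ with $\|H\|_\infty\le C$ and $|H(y)-H_0(y)|\le CK^{-1}\min\{1,\tau|y|\}$. The replacement changes both integrals by $O(K^{-1}\log K)$, so $\|\Psi_0-\Psi_1\|_\tau\ge c$. Lemma 4 now gives the lower bound $K^{-C}$. ∎

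## References

Alfonsi, A., Jourdain, B. and Kohatsu-Higa, A. (2014), 'Pathwise optimal transport bounds between a one-dimensional diffusion and its Euler scheme', *Annals of Applied Probability* 24, 1049–1080.

Autran, A. (2026), 'Second-order Wasserstein response for Lévy laws', arXiv:2610.01411.

Barnett, A., Greengard, P. and Rachh, M. (2024), 'Uniform approximation of common Gaussian process kernels using equispaced Fourier grids', *Applied and Computational Harmonic Analysis* 71.

Buchmann, B. and Grübel, R. (2003), 'Decompounding: an estimation problem for Poisson random sums', *Annals of Statistics* 31, 1054–1074.

Clark, J. M. C. and Cameron, R. J. (1980), 'The maximum rate of convergence of discrete approximations for stochastic differential equations', in *Stochastic Differential Systems*, Springer, 162–171.

Davie, A. (2014), 'KMT theory applied to approximations of SDE', in *Stochastic Analysis and Applications 2014*, Springer, 185–201.

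Gray, R. M., Neuhoff, D. L. and Shields, P. C. (1975), 'A generalization of Ornstein's $\bar d$ distance with applications to information theory', *Annals of Probability* 3, 315–328.

Heinrich, C., Pakkanen, M. S. and Veraart, A. E. D. (2017), 'Hybrid simulation scheme for volatility modulated moving average fields', arXiv:1709.01310.

Hörmander, L. (1990), *The Analysis of Linear Partial Differential Operators I*, 2nd edn, Springer.

Last, G. (2014), 'Perturbation analysis of Poisson processes', *Bernoulli* 20, 486–513.

Leonte, D. and Veraart, A. E. D. (2022), 'Simulation methods and error analysis for trawl processes and ambit fields', arXiv:2208.08784.

Mariucci, E. and Reiß, M. (2018), 'Wasserstein and total variation distance between marginals of Lévy processes', *Electronic Journal of Statistics* 12, 2482–2514.

Molchanov, I. and Zuyev, S. (2000), 'Variational analysis of functionals of Poisson processes', *Mathematics of Operations Research* 25, 485–508.

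Neuenkirch, A. and Shalaiko, T. (2016), 'The order barrier for strong approximation of rough volatility models', arXiv:1606.03854.

Nguyen, M. and Veraart, A. E. D. (2016), 'Modelling spatial heteroskedasticity by volatility modulated moving averages', arXiv:1609.04682.

Powers, R. T. and Størmer, E. (1970), 'Free states of the canonical anticommutation relations', *Communications in Mathematical Physics* 16, 1–33.

Trefethen, L. N. and Weideman, J. A. C. (2014), 'The exponentially convergent trapezoidal rule', *SIAM Review* 56, 385–458.
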